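# Global Linear Convergence of Sparse Factor Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lan, Waters, Studer, and Baraniuk proved that their sparse factor analysis algorithm SPARFA-M converges to a critical point, and left its rate open. We prove linear convergence for both the logit and the probit link, with no statistical model for the data and no condition on the initialization. For every data set and all but finitely many values of the ridge weight, each run converges linearly and identifies its final sparsity pattern in finite time, unless its limit satisfies an explicit singular-value equation that we call resonance. Resonance is absent for all small ridge weights if the data satisfy a sign condition. For arbitrary data, any sufficiently small cubic penalty gives linear convergence from every starting point. In both cases, a slightly relaxed iteration reaches a strict local minimizer from almost every start. The exception is necessary: with $K$ concepts, a resonant run can converge as slowly as $t^{-1/(2^{K-1}-2)}$, on an open set of parameters. The proofs rest on a transcendence property of the two link functions.

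## 1. Introduction

A personalized learning system refits its model whenever new graded responses arrive. Its feedback is useful only if the fit finishes quickly and the estimated question–concept graph has stopped changing. Knowing that the algorithm eventually converges guarantees neither.

### 1.1 The Missing Convergence Rate

Sparse factor analysis (SPARFA; Lan et al., 2014) explains a binary gradebook by a sparse non-negative question–concept matrix $W$ and a concept knowledge matrix $C$. The SPARFA-M algorithm estimates them by alternating minimization of a penalized negative log-likelihood. The main theorem of Lan et al. (2014, Theorem 2) states that the iterates converge to a critical point from any start. The objective includes a small ridge penalty on $W$ solely for the sake of that proof.

The theorem gives no rate and does not exclude saddle points. General convergence theory expresses the rate through the Łojasiewicz exponent at the limit, which is unknown for this model. Standard genericity arguments do not determine it either. They need one free real parameter per unknown, whereas SPARFA has binary data and three scalar weights.

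### 1.2 Global Linear Convergence

We show that one scalar weight is enough. Our first observation is that, outside resonance, a critical point is an algebraic function of its residuals and that weight. Our second is that the residuals are transcendental functions of the critical point. Together, these facts force the weight to be algebraically independent of the residuals along any curve of critical points. We may therefore send the weight to infinity formally while holding the residuals fixed, and in that limit the Hessian is visibly nonsingular.

Section 2 describes the problem and the algorithm, and Section 3 states our results. Section 4 discusses related work, and Section 5 concludes. The theorems are proved in three appendices.

## 2. SPARFA-M: Model and Algorithm

### 2.1 Problem Formulation

There are $Q$ questions, $N$ learners, and $K$ concepts. A *gradebook* consists of a set $\Omega$ of observed pairs $(i,j)$ and signs $s_{ij}=\pm1$ for correct and incorrect responses. Put $s_{ij}=0$ off $\Omega$.

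Let $\Phi$ be the inverse logit or inverse probit link, and let $\ell=-\log\Phi$ and $h=-\ell'>0$. Then $uh(u)\le1$ and
$$0<\ell''(u)=-h'(u)=q(u,h(u))\le 1,$$
where $q(u,h)=h(1-h)$ for the logit link and $q(u,h)=h(u+h)$ for the probit link.

Write $x=(W,C)\in\mathbb R^{Q\times K}\times\mathbb R^{K\times N}$ and $u_{ij}=s_{ij}(WC)_{ij}$. All norms are Euclidean or Frobenius. We minimize
$$F(x)=\sum_{(i,j)\in\Omega}\ell(u_{ij})+\sum_{i,k}\Big(\lambda W_{ik}+\frac\mu2W_{ik}^2+\frac\nu3W_{ik}^3\Big)+\frac\gamma2\|C\|^2\tag{1}$$
over $\mathcal X=\{x:W\ge0\}$, where $\lambda,\gamma>0$ and $\mu,\nu\ge0$. The case $\nu=0$ is the problem (P) in the convergence theorem of Lan et al. The optional cubic term is an alternative to their auxiliary ridge term.

The function $F$ is analytic on the whole space, and its sublevel sets in $\mathcal X$ are compact. Define the *residual matrix* by $R_{ij}=s_{ij}h(u_{ij})$. Then
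$$\nabla_CF=\gamma C-W^TR,\qquad \frac{\partial F}{\partial W_{ik}}=\lambda+\mu W_{ik}+\nu W_{ik}^2-(RC^T)_{ik},\tag{2}$$
and the Hessian form in the direction $(U,V)$ is
$$\sum_{\Omega}q(u_{ij},h(u_{ij}))(UC+WV)_{ij}^2-2\langle R,UV\rangle+\sum_{i,k}(\mu+2\nu W_{ik})U_{ik}^2+\gamma\|V\|^2.\tag{3}$$
A point of $\mathcal X$ is *critical* if $\nabla_CF=0$, $\nabla_WF\ge0$, and $\langle W,\nabla_WF\rangle=0$.

### 2.2 The SPARFA-M Algorithm

Starting from any $x^0\in\mathcal X$, each outer iteration updates the columns of $C$ and then the rows of $W$. Each convex subproblem is solved either exactly or by any positive number of FISTA iterations (Beck and Teboulle, 2009), started at the current value with fresh momentum. This covers the truncated inner loops used in practice.

The smooth part of a subproblem is its negative log-likelihood, plus the ridge term for a row of $W$. The step size is $1/L$, where $L>0$ lies between the Lipschitz constant of the gradient of the smooth part and $1+\mu+\|x\|^2$. The shrinkage step for $W$ is
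$$v\mapsto \frac{2p}{1+\sqrt{1+4\nu p/L}},\qquad p=\max\{v-\lambda/L,0\},$$
which is non-negative soft-thresholding when $\nu=0$. When $\mu=0$, we require the $W$-updates to use FISTA with $L\ge1$ and a fixed bound on the number of inner iterations.

Denote the result of the two updates by $(\widetilde W^{t+1},C^{t+1})$. For a fixed $\omega\in(0,1]$, set
$$W^{t+1}=(1-\omega)W^t+\omega\widetilde W^{t+1}.$$
The original algorithm has $\omega=1$. Only Theorem 3 needs $\omega<1$.

## 3. Convergence Analysis of SPARFA-M

### 3.1 Convergence on Arbitrary Gradebooks

At a critical point, define the support $S=\{(i,k):W_{ik}>0\}$ and the tight set $T=\{(i,k):\partial F/\partial W_{ik}=0\}\supseteq S$. For a set $I$ of pairs $(i,k)$, let $H_I$ be the principal submatrix of the Hessian indexed by $I$ and all entries of $C$. Let $R_{I,k}$ consist of the rows $i$ of $R$ with $(i,k)\in I$.

A critical point is *regular* if $S=T$ and $H_S$ is nonsingular. A critical point of (P) is *resonant* if $\mu\gamma$ is an eigenvalue of $R_{T,k}R_{T,k}^T$ for some $k$. A run *converges linearly* to $\hat x$ if, for some $\rho<1$,
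$$\|x^t-\hat x\|=O(\rho^t),\qquad F(x^t)-F(\hat x)=O(\rho^{2t}).\tag{4}$$
It *identifies the support* if $\widetilde W^t$ has the same support as $\widehat W$ for all large $t$.

**Theorem 1 (Linear convergence or resonance).** *Fix any gradebook, any $K$, either link, and any $\lambda,\gamma>0$.*

1. *For all $\mu,\nu\ge0$, every run converges to a critical point $\hat x$. If $x^0$ is close enough to a global minimizer $x^*$, then $\hat x$ is a global minimizer, and $\hat x=x^*$ if $x^*$ is an isolated critical point.*
2. *For all but finitely many $\mu>0$, every non-resonant critical point of (P) is regular. Every run with a non-resonant limit then converges linearly and identifies the support.*

### 3.2 Linear Convergence from Every Starting Point

We next remove all conditions on the limit. Call a gradebook *sign-independent* if every real $Q\times N$ matrix with sign pattern $(s_{ij})$ has rank $Q$. Such patterns are known as L-matrices (Klee et al., 1984).

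**Theorem 2 (Global linear convergence of SPARFA-M).** *Fix a gradebook, $K$, either link, and $\gamma>0$. In each case below, $F$ has finitely many critical points, and (4) holds from every starting point with a single $\rho<1$.*

- *(a) The gradebook is sign-independent, $\lambda>0$ is arbitrary, $\nu=0$, and $\mu>0$ is sufficiently small.*
- *(b) The gradebook, $\lambda>0$, and $\mu\ge0$ are arbitrary, and $\nu>0$ lies outside a finite set depending on them. In particular, every sufficiently small $\nu>0$ is allowed.*
- *(c) The gradebook is sign-independent, $\mu=\nu=0$, and $\lambda>0$ lies outside a finite set.*

*In cases (a) and (b), all critical points are regular and every run identifies the support.*

Case (a) concerns the original objective with the small ridge weight that Lan et al. recommend. Case (b) shows that changing the exponent of their auxiliary penalty from two to three gives the result for all data. Case (c) uses no auxiliary penalty.

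A gradebook is sign-independent if, in some ordering of the questions, each question is the last one answered by some learner. Indeed, the pattern then contains a triangular $Q\times Q$ submatrix with nonzero diagonal. Any gradebook acquires this property when one appends $Q$ pseudo-learners with one response each.

The property is also typical when each learner answers few questions. Suppose that learners are independent and each answers $d$ uniformly chosen questions. Suppose that, given this choice, the responses are independent and take each value with probability at least $\delta$. Then the gradebook is sign-independent with probability at least $1-\epsilon$ whenever
$$N\ge\delta^{-d}Q\log(4Q/\epsilon).$$
To see this, consider the sign vector of a candidate row dependence, with $a\ge1$ nonzero entries. A learner rules it out by answering at least one of these $a$ questions and matching the sign vector on all of those answered. This has probability at least $a\delta^d/Q$. A union bound gives failure probability at most $\sum_{a\ge1}(2Q)^ae^{-Na\delta^d/Q}\le\epsilon$.

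### 3.3 Convergence to Local Minimizers

**Theorem 3 (Almost sure local optimality).** *Assume case (a) or (b) of Theorem 2 with $\mu>0$, and solve the subproblems exactly. For all but finitely many $\omega\in(0,1)$ and almost every $W^0\ge0$, the run converges linearly to a strict local minimizer of $F$ on $\mathcal X$.*

In particular, every $\omega<1$ sufficiently close to one is allowed.

### 3.4 Slow Convergence under Resonance

The exception in Theorem 1 cannot be deleted. Nor can it be replaced by a polynomial rate whose exponent is independent of $K$.

**Theorem 4 (Arbitrarily slow convergence).** *Fix either link, an even $K\ge4$, and a compact set $\mathcal P$ of positive triples $(\lambda,\mu,\gamma)$ with $\mu\gamma<4$. There is a gradebook such that, for every triple in $\mathcal P$, some run of SPARFA-M on (P), with exact updates and $\omega=1$, satisfies*
$$\|x^t-\hat x\|\ge b\,(t+1)^{-1/(2^{K-1}-2)}\qquad\text{for all }t\ge0$$
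*with a constant $b>0$.*

## 4. Related Work on Convergence Rates for Matrix Factorization

The proof of Lan et al. (2014) applies the theory of Xu and Yin (2013). That theory, like those of Attouch and Bolte (2009), Bolte et al. (2014), and Bento et al. (2026), yields a rate once the Łojasiewicz exponent is given. Bolte et al. (2014) also cover single proximal gradient steps without strong convexity. Part 1 of Theorem 1 and Lemma 8 adapt these standard arguments. Our contribution is to establish the exponent.

Exponents are known for several structured problems (Li and Pong, 2018). They are also known at global minimizers of least-squares factorization and matrix sensing (Josz and Ouyang, 2026; Elhishi et al., 2026), and at critical points of regularized deep linear least squares (Chen et al., 2025). These results do not cover a bilinear logit or probit model with arbitrary missing entries and sparse non-negative loadings. For generalized factor models, Cui and Xu (2026) and Huang and Gu (2026) obtain quantitative contraction of gradient methods from a good initialization under a generative model. In contrast, our rates are asymptotic but need neither hypothesis.

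The closest genericity results are those of Drusvyatskiy et al. (2016), who add a generic linear term, and Bottman et al. (2023), who give each coordinate its own generic ridge weight. The latter also show that a single ridge weight does not make a general function nondegenerate. Theorem 3 combines our regularity result with the stable-manifold method of Lee et al. (2019) and the damping idea of Davis and Drusvyatskiy (2022).

For the logit link, Lemma 5 follows from the theorem of Ax (1971). That theorem was recently used to prove finiteness of the modes of Gaussian mixtures; see Améndola and Rodriguez (2026) and Okuno (2026), who credits the idea to Wang. It does not cover the probit link. We give a direct proof for both links, using the constant-term argument behind Jacobi's residue formula (see Xin, 2005). The repeated squaring in Appendix C is a classical source of large Łojasiewicz exponents (see Kollár, 1999).

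## 5. Conclusions

For all but finitely many ridge weights, resonance is the only obstruction to linear convergence of SPARFA-M. It can make convergence extremely slow. The obstruction disappears for sign-independent data with a small ridge weight, and for all data with a small cubic penalty.

We do not give explicit values for $\rho$ or for the thresholds on $\mu$ and $\nu$, and we do not claim global optimality from an arbitrary start. The slow runs of Theorem 4 have special starting points. It remains open whether random initialization alone gives linear convergence for (P) on every gradebook, for all but finitely many $\mu$.

## Appendix A. Proofs of Theorems 1 and 2

### A.1 Prerequisites

We use the following published facts.

**(F1)** The real field with $\exp$ and the normal distribution function is o-minimal (Wilkie, 1999). Hence countable definable subsets of $\mathbb R$ are finite, definable maps are $C^1$ off a closed null set, and the fiber dimension formula holds (van den Dries, 1998).

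**(F2)** A semianalytic set is a countable union of connected analytic submanifolds (Bierstone and Milman, 1988).

**(F3)** Order $\mathbb Q^r$ lexicographically. The series $\sum_\alpha c_\alpha X^\alpha$ with complex coefficients and well-ordered support in $\mathbb Q^r$ form an algebraically closed field $\mathbb H$ (MacLane, 1939). Let $v$ denote the least exponent of a series. Each coefficient of a product is a finite sum, and an element with $v>0$ can be substituted into any formal power series (Neumann, 1949).

**(F4)** Let $\sigma(y)$ be the distance from $-\nabla F(y)$ to the normal cone of $\mathcal X$ at $y$. For each critical point $\hat x$ there is $\theta\in[1/2,1)$ such that $|F(y)-F(\hat x)|^\theta=O(\sigma(y))$ for $y\in\mathcal X$ near $\hat x$. This is the Łojasiewicz inequality for subanalytic functions that are continuous on a closed domain (Bolte et al., 2007, Theorem 3.1).

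### A.2 Regularity of Critical Points

We regard real analytic germs of one variable $\tau$ as elements of the field of complex meromorphic germs.

**Lemma 5 (Transcendence of the link).** *Let $u_1,\dots,u_m$ be real analytic germs and $h_e=h(u_e)$. If every $u_e$ is algebraic over $\mathbb C(h_1,\dots,h_m)$, then every $h_e$ is constant.*

**Proof.** Suppose not. After renumbering, $h_1,\dots,h_r$ with $r\ge1$ is a transcendence basis of $E=\mathbb C(u_1,\dots,u_m,h_1,\dots,h_m)$ over $\mathbb C$. For $a\le r$, let $\partial_a$ be the unique $\mathbb C$-derivation of $E$ with $\partial_ah_e=\delta_{ea}h_e$ for $e\le r$. On $E$ we have
$$\frac d{d\tau}=\sum_{a\le r}\frac{\dot h_a}{h_a}\,\partial_a,$$
because both sides are derivations that agree on the transcendence basis. The chain rule gives $\dot h_e+q(u_e,h_e)\dot u_e=0$. Therefore the $r\times r$ matrix
$$\Theta_{ea}=\partial_ah_e+q(u_e,h_e)\,\partial_au_e$$
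annihilates the nonzero vector $(\dot h_a/h_a)_a$, and $\det\Theta=0$ in $E$.

By (F3), embed $E$ in $\mathbb H$ over $\mathbb C$ with $h_a\mapsto X_a$ for $a\le r$. By uniqueness, $\partial_a$ is the restriction of the termwise derivation $X^\alpha\mapsto\alpha_aX^\alpha$. This derivation obeys the chain rule for substitution into power series. We claim that for each $e\le r$ there are $p_e,f_e\in\mathbb H$, with $p_e\ne0$, such that
$$\Theta_{ea}=p_e(\delta_{ea}+\partial_af_e)\qquad\text{for all }a.\tag{5}$$
Drop the index $e$, and note that $v(h)>0$ and $\delta_{ea}=\partial_ah/h$.

For the logit link, take $p=h(1-h)$ and $f=u-\log(1-h)$.

For the probit link, we first find $M\in\mathbb H$ with $v(M)\ge0$ and $\partial_aM=(1+uM)\partial_au$ for all $a$. If $v(u)\ge0$, expand an entire solution of $M'(z)=1+zM(z)$ at the constant term of $u$, and substitute $u$. If $v(u)<0$, substitute $u$ into the formal solution
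$$\sum_{n\ge0}(-1)^{n+1}(2n-1)!!\,z^{-2n-1}.$$
Now take $p=h(1-hM)$ and $f=u^2/2-\log(1-hM)$. Then
$$\frac{\partial_ah}{h}+\partial_af=\frac{\partial_ah}{h}+u\,\partial_au+\frac{M\partial_ah+h(1+uM)\partial_au}{1-hM}=\frac{\partial_ah+h(u+h)\partial_au}{h(1-hM)},$$
which proves (5).

The determinant of $(\delta_{ea}+\partial_af_e)$ is $1$ plus the sum of the minors $\det(\partial_af_e)_{e,a\in J}$ over nonempty $J\subseteq\{1,\dots,r\}$. Expand such a minor by multilinearity in its rows. Its coefficient of $X^0$ is a finite linear combination of determinants $\det(\alpha^{(e)}_a)_{e,a\in J}$ with $\sum_{e\in J}\alpha^{(e)}=0$. Each of these vanishes, because its rows sum to zero. Thus $\det(\delta_{ea}+\partial_af_e)$ has constant coefficient $1$. By (5), $\det\Theta\neq0$, a contradiction. ∎

Call $x$ *$I$-stationary* if $W$ vanishes off $I$, $\nabla_CF=0$, and $\partial F/\partial W_{ik}=0$ on $I$. No sign conditions are imposed. Put
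$$\Pi_I(x)=\prod_k\det\big(\mu\gamma\,\mathrm{Id}-R_{I,k}R_{I,k}^T\big).$$

**Lemma 6 (One generic weight suffices).** *Let one weight $\tau>0$ vary while the others are fixed, in one of three ways:*

$$\text{(A) }\tau=\mu,\ \nu=0;\qquad\text{(B) }\tau=\nu;\qquad\text{(C) }\tau=\lambda,\ \nu=0.$$

*In cases (A) and (C), consider only points with $\Pi_I\ne0$. For all but finitely many $\tau$ and every $I$, each $I$-stationary point has $\det H_I\ne0$. In cases (A) and (B), it also has $W_{ik}\ne0$ for all $(i,k)\in I$.*

**Proof.** Fix $I$. If $I$ is empty, then $x=0$ and $H_I=\gamma\,\mathrm{Id}$, so assume it is not. The pairs $(x,\tau)$ that violate the conclusion form a semianalytic and definable set. By (F1) and (F2), it suffices to show that $\tau$ is constant on each connected analytic submanifold of this set. If it is not, the set contains an analytic germ $\tau\mapsto(x(\tau),\tau)$. Let $\mathbb F$ be the field generated over $\mathbb C$ by the entries of $R$ along this germ.

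*Step 1: $\tau$ is transcendental over $\mathbb F$.* By (2), $C=W^TR/\gamma$ and
$$\lambda+\mu W_{ik}+\nu W_{ik}^2=(RR^TW)_{ik}/\gamma,\qquad(i,k)\in I.\tag{6}$$
In cases (A) and (C), this is a linear system, and it is nonsingular because $\Pi_I\ne0$. So $W$ has entries in $\mathbb F(\tau)$.

In case (B), equation (6) expresses each $W_{ik}^2$ as an affine function of $W$ over $\mathbb F(\tau)$. By induction on degree, the finitely many squarefree monomials span the algebra $\mathbb F(\tau)[W]$.

In all cases, therefore, the entries of $x$ and all $u_{ij}$ are algebraic over $\mathbb F(\tau)$. If $\tau$ were algebraic over $\mathbb F$, Lemma 5 would give $\mathbb F=\mathbb C$. This is impossible because $\tau$ is not constant.

*Step 2: cases (A) and (B).* By Step 1, $\mathbb F(\tau)$ has a valuation $v$ that is trivial on $\mathbb F$ and has $v(\tau)=-1$. Extend it to the finite extension $\mathbb F(\tau,W)$. With $p=1$ in case (A) and $p=2$ in case (B), equation (6) reads
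$$\tau W_{ik}^p=-\lambda+(\text{a linear form in }W\text{ over }\mathbb F).$$
Since $\lambda\neq0$, we have $W\ne0$. Let $m=\min_Iv(W_{ik})$. If $m\le0$, then at a minimizing index the left side has valuation $pm-1<m$, while the right side has valuation at least $m$. Hence $m>0$. Every right side thus has valuation zero, so
$$v(W_{ik})=1/p\qquad\text{for every }(i,k)\in I.$$
In particular these germs are nonzero, and all entries of $x$ have positive valuation.

By (3), $H_I$ is the sum of two matrices. The first is diagonal, with entries $p\tau W_{ik}^{p-1}$ of valuation $-1/p$ in the $W$-positions and zeros elsewhere. The second has entries of non-negative valuation, and its $C$-block is $\gamma\,\mathrm{Id}$ up to terms of positive valuation. Divide each $W$-row of $H_I$ by $p\tau W_{ik}^{p-1}$. Modulo terms of positive valuation, the result is
$$\begin{pmatrix}\mathrm{Id}&0\\ *&\gamma\,\mathrm{Id}\end{pmatrix}.$$
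Thus $\det H_I\cdot\prod_IW_{ik}$ is a nonzero germ, contrary to the choice of $x(\tau)$.

*Step 3: case (C).* Here $x=\tau x_1$, where $x_1$ has entries in $\mathbb F$. By (3), $\det H_I$ is a polynomial in $\tau$ over $\mathbb F$. Its constant term is
$$\prod_k\det\begin{pmatrix}\mu\,\mathrm{Id}&-R_{I,k}\\-R_{I,k}^T&\gamma\,\mathrm{Id}\end{pmatrix},$$
which is a power of $\gamma$ times $\Pi_I\ne0$. By Step 1, $\det H_I$ is a nonzero germ, again a contradiction. ∎

### A.3 Convergence of the Iterates

**Lemma 7 (Inner iterations).** *For each sublevel set of $F$ in $\mathcal X$ there is a constant $a$ with the following property. An unrelaxed update of one factor, from $x$ in this set to $x^+$, satisfies*
$$F(x^+)\le F(y)+a\|y-x\|^2\tag{7}$$
*for every $y\in\mathcal X$ that differs from $x$ only in that factor, and*
$$\|x^+-x\|^2\le a\,(F(x)-F(x^+)).\tag{8}$$
*The bound (8) also holds for the displacement of every intermediate FISTA iterate.*

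**Proof.** The inequalities add over rows or columns. So consider one subproblem, with objective $G$ including the constraint, and iterates $z_0,z_1,\dots$. A proximal gradient step from $v$ to $z$ satisfies
$$G(z)+\tfrac L2\|z-y\|^2\le G(y)+\tfrac L2\|v-y\|^2\qquad\text{for all }y\tag{9}$$
(Beck and Teboulle, 2009, Lemma 2.3). FISTA computes $z_{l+1}$ from $v=z_l+\beta_l(z_l-z_{l-1})$, with fixed numbers $\beta_l\in[0,1)$ and $\beta_0=\beta_1=0$.

As in Chambolle and Dossal (2015), put $E_l=G(z_l)+\frac L2\|z_l-z_{l-1}\|^2$. Taking $y=z_l$ in (9) gives
$$E_1\le G(z_0),\qquad E_{l+1}\le E_l-\tfrac L2(1-\beta_l^2)\|z_l-z_{l-1}\|^2.\tag{10}$$
In particular $E_2\le G(z_1)$, so $G(z_l)\le G(z_1)$ for all $l\ge1$. An exact solution also has value at most $G(z_1)$. Applying (9) to the first step proves (7).

Suppose that $G$ is $\kappa$-strongly convex, with $\kappa=\gamma$ or $\kappa=\mu>0$. Let $z^*$ be its minimizer, let $\Gamma=G(z_0)-G(z^*)$, and let $\bar L\ge\kappa$ bound $L$ on the sublevel set. Every $z$ with $G(z)\le G(z_0)$ has $\|z-z^*\|^2\le2\Gamma/\kappa$, and hence $\|z-z_0\|^2\le8\Gamma/\kappa$. On the other hand, (9) with $y=z_0+\frac{\kappa}{2\bar L}(z^*-z_0)$ gives $G(z_0)-G(z_1)\ge\kappa\Gamma/(4\bar L)$. This proves (8).

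The remaining case is a $W$-update with $\mu=0$. There $L\ge1$ and the number $n$ of steps is bounded. Summing (10) gives
$$G(z_0)-G(z_n)\ge\tfrac12\sum_{l=1}^n(1-\beta_l^2)\|z_l-z_{l-1}\|^2,$$
and (8) follows from the Cauchy–Schwarz inequality. ∎

**Lemma 8 (Outer iterations).** *Part 1 of Theorem 1 holds. Moreover, let $\hat x$ be a critical point.*

1. *If $H_I$ is nonsingular whenever $S\subseteq I\subseteq T$, then $\hat x$ is an isolated critical point, and all runs converging to $\hat x$ satisfy (4) with a common $\rho<1$.*
2. *If $S=T$, then every run converging to $\hat x$ identifies the support.*

**Proof.** Put $x'=(W^t,C^{t+1})$ and $\Delta_t=F(x^t)-F(\widetilde W^{t+1},C^{t+1})$. Convexity in $W$ and (8) give
$$F(x^t)-F(x^{t+1})\ge\omega\Delta_t,\qquad\|x^{t+1}-x^t\|^2\le a\Delta_t.\tag{11}$$
So the run is bounded and $\Delta_t\to0$.

*A nearby point with small slope.* Let $\Lambda$ be a Lipschitz constant of $\nabla F$ on a ball containing all points within distance one of the sublevel set. Choose $A\ge2(a+\Lambda)$ that also bounds $\|\nabla F\|$ there. Let $g=\nabla F(x^t)$, and let $y^t=x^t+d$ be the projection of $x^t-g/A$ onto $\mathcal X$. Then $\|d\|\le1$ and $A\|d\|^2\le-\langle g,d\rangle$.

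Apply (7) to the two updates with the comparison points $x^t+d_C$ and $x'+d_W$, where $d_C,d_W$ are the two blocks of $d$. Adding the results gives
$$-\Delta_t\le\langle g,d\rangle+(a+\Lambda)\|d\|^2+\tfrac\Lambda2\|x'-x^t\|^2\le\tfrac12\langle g,d\rangle+\tfrac{\Lambda a}2\Delta_t.$$
Thus $|\langle g,d\rangle|$ and $\|d\|^2$ are $O(\Delta_t)$. Since $-g-Ad$ is normal to $\mathcal X$ at $y^t$,
$$\|y^t-x^t\|+\sigma(y^t)=O(\Delta_t^{1/2}),\qquad|F(y^t)-F(x^t)|=O(\Delta_t).\tag{12}$$
In particular, every cluster point is critical.

*Convergence.* Let $\hat x$ be a cluster point and $e_t=F(x^t)-F(\hat x)\ge0$. If some $e_t=0$, the run is constant from then on. Otherwise, when $t$ is large and $x^t$ is near $\hat x$, (12) and (F4) give
$$e_t^{\theta}=O(\Delta_t^{1/2}).\tag{13}$$
By (11) and concavity,
$$\|x^{t+1}-x^t\|=O(\Delta_te_t^{-\theta})=O(e_t^{1-\theta}-e_{t+1}^{1-\theta}).$$
These bounds telescope. Once $x^t$ is close enough to $\hat x$, the run therefore stays in the neighborhood, has finite length, and converges to $\hat x$.

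If $x^0$ is close enough to a global minimizer $x^*$, the same argument applies from $t=0$ with $x^*$ in place of $\hat x$. The limit is then a critical point near $x^*$, and it has the same value by (F4). This proves part 1 of Theorem 1.

*Claim 1.* Let $y\in\mathcal X$ be near $\hat x$, with support $I\supseteq S$. If $I\not\subseteq T$, then $\sigma(y)$ is bounded below by a positive constant.

If $I\subseteq T$, then $y-\hat x$ is supported on the coordinates of $H_I$. Both $\nabla F(\hat x)$ and the normal cone at $y$ vanish on those coordinates. Taylor expansion gives $\sigma(y)\ge b\|y-\hat x\|$ for some $b>0$, and $|F(y)-F(\hat x)|=O(\|y-\hat x\|^2)$.

Hence $\hat x$ is isolated and (F4) holds with $\theta=1/2$. Now (11) and (13) give $e_{t+1}\le\rho^2e_t$ for large $t$, with $\rho<1$. Summing the step lengths proves (4). Every run converging to $\hat x$ eventually lies in $\{F\le F(\hat x)+1\}$. Taking the constants from this sublevel set makes $\rho$ independent of the run.

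*Claim 2.* By (8), $\widetilde W^t\to\widehat W$, so the entries in $S$ are eventually positive. For $(i,k)\notin S$ we have $\widehat W_{ik}=0$ and $\partial F/\partial W_{ik}(\hat x)>0$. An exact update eventually sets this entry to zero, by its optimality conditions. For FISTA, Lemma 7 shows that the inner iterates, and hence the extrapolated points, tend to $\widehat W$. Since $L$ is bounded, the input to the last shrinkage step is eventually below $\lambda/L$, and its output is zero. ∎

### A.4 Proofs of the Theorems

Every critical point is $I$-stationary for each $I$ with $S\subseteq I\subseteq T$.

**Proof of Theorem 1.** Part 1 is in Lemma 8. Non-resonance means $\Pi_T\ne0$. So Lemma 6(A) with $I=T$ gives regularity for all but finitely many $\mu$, and Lemma 8 gives the rest. ∎

**Proof of Theorem 2.** At a critical point, pairing (2) with $W$ and with $C$ gives
$$\lambda\sum_{i,k}W_{ik}\le\sum_\Omega u_{ij}h(u_{ij})=\gamma\|C\|^2\le|\Omega|.$$
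Thus all critical points lie in a compact set that does not depend on $\mu$ or $\nu$.

In case (a), $R$ always has the sign pattern $(s_{ij})$, and therefore rank $Q$. On the compact set, $RR^T\succeq b\,\mathrm{Id}$ for some $b>0$, and the same bound holds for every principal submatrix. So no critical point is resonant when $\mu<b/\gamma$. By Theorem 1, all critical points are regular for every sufficiently small $\mu>0$.

In case (b), regularity follows from Lemma 6(B) with $I=T$.

In case (c), sign-independence and $\mu=0$ give $\Pi_I\neq0$ for every $I$. By Lemma 6(C), $H_I$ is nonsingular whenever $S\subseteq I\subseteq T$.

In each case, Lemma 8 shows that every critical point is isolated. The critical set is compact, so it is finite. Take the largest of the finitely many rates given by Lemma 8. ∎

## Appendix B. Proof of Theorem 3

For $W\in\mathbb R^{Q\times K}$, let $\Psi(W)$ be the result of minimizing $F$ over $C$ and then over $W\ge0$. Both subproblems are strongly convex, so $\Psi$ is well defined and continuous. It is also definable. The run iterates $\Psi_\omega=(1-\omega)\mathrm{Id}+\omega\Psi$.

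*Preimages of null sets.* By (F1), $\Psi$ is $C^1$ on a definable open set $\mathcal U$ with null complement. For fixed $W\in\mathcal U$, $\det D\Psi_\omega(W)$ is a polynomial in $\omega$ that equals $1$ at $\omega=0$. Its zero set in $\mathcal U\times(0,1)$ therefore has dimension at most $QK$. By the fiber dimension formula, only finitely many of its $\omega$-slices have dimension $QK$.

Fix any other $\omega\in(0,1)$. Then $\Psi_\omega$ is a local diffeomorphism off a null set, so preimages of null sets are null.

*Local behavior.* Let $\hat x$ be a critical point. It is regular by Theorem 2. Write
$$H_S=\begin{pmatrix}A&B\\B^T&D\end{pmatrix},\qquad A\succ0,\quad D\succ0.$$
If $H_S\succ0$, then $\hat x$ is a strict local minimizer, because the derivatives in the coordinates off $S$ are positive. Otherwise $H_S$ has a negative eigenvalue, and so does $A-BD^{-1}B^T$. Then $A^{-1}BD^{-1}B^T$, whose eigenvalues are real and non-negative, has an eigenvalue greater than one.

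We have $\Psi(\widehat W)=\widehat W$. Since $S=T$, continuity shows that $\Psi(W)$ has support $S$ for $W$ near $\widehat W$. By the implicit function theorem, $\Psi$ is analytic there. Its derivative at $\widehat W$ has range in $\mathbb R^S$ and equals $A^{-1}BD^{-1}B^T$ on $\mathbb R^S$. So all eigenvalues of $D\Psi_\omega(\widehat W)$ are at least $1-\omega>0$. If $\hat x$ is not a strict local minimizer, one of them exceeds one.

In that case, the center-stable manifold theorem (Shub, 1987, Theorem III.7) places all points whose orbits remain near $\widehat W$ in a submanifold of positive codimension. Every start converging to $\hat x$ lies in an iterated preimage of this null set. There are finitely many critical points, so almost every run converges to a strict local minimizer. The rate follows from Theorem 2. ∎

## Appendix C. Proof of Theorem 4

We first construct a slow unconstrained problem and then embed it in (P).

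### C.1 A Slow Reduced Problem

Let $m=K-2$, and index the coordinates of $\mathbb R^{m+1}$ by $0,\dots,m$. Choose signed permutation matrices $A_1,\dots,A_m$ with
$$z^TA_ez=2z_0z_{e+1}-z_e^2\quad(1\le e<m),\qquad z^TA_mz=z_m^2.$$
They exist because each form leaves an even number of coordinates unused, and these can be paired in skew-symmetric $2\times2$ blocks. Put $\varphi(z)=\ell(z)+\ell(-z)$. For $v,c\in\mathbb R^{m+1}$, define
$$f(v,c)=4\ell(v^Tc)+2\sum_{e=1}^m\varphi(v^TA_ec)+\frac\mu2\|v\|^2+\frac\gamma2\|c\|^2.$$
Since $\sqrt{\mu\gamma}<2\le4h(0)$, there is a unique $z^*>0$ with $4h(z^*)=\sqrt{\mu\gamma}$. Let
$$v^*=\big((z^*\sqrt{\gamma/\mu})^{1/2},0,\dots,0\big),\qquad c^*=\sqrt{\mu/\gamma}\,v^*,\qquad D=2^{K-1}.$$

**Lemma 9 (A slow orbit).** *Every neighborhood of $(v^*,c^*)$ contains a run of exact alternating minimization of $f$ that converges to this point, at distance at least a positive constant times $(t+1)^{-1/(D-2)}$.*

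**Proof.** Write
$$f=\big(4\ell(v^Tc)+\sqrt{\mu\gamma}\,v^Tc\big)+\tfrac12\|\sqrt\mu\,v-\sqrt\gamma\,c\|^2+2\sum_e\varphi(v^TA_ec).$$
The point $(v^*,c^*)$ minimizes every term. Call the minimum value $f^*$. The functions
$$\xi=v_1,\qquad\eta=\big(v^Tc-z^*,\ \sqrt\mu\,v-\sqrt\gamma\,c,\ (v^TA_ec)_{e<m}\big)$$
are analytic coordinates near this point. Indeed, on the subspace $\sqrt\mu\,v=\sqrt\gamma\,c$, the differentials of $v^Tc$ and $v^TA_ec$ at the point are nonzero multiples of $dv_0$ and $dv_{e+1}$.

On $\eta=0$ we have $v_{e+1}=v_e^2/(2v_0)$ for $1\le e<m$, so $v^TA_mc\asymp\xi^{2^m}$. Because $\ell''>0$,
$$f-f^*\asymp\|\eta\|^2+(v^TA_mc)^2\asymp\|\eta\|^2+\xi^D.$$
Thus the Hessian in $\eta$ is positive definite, and the local minimum of $f-f^*$ over $\eta$ is an analytic function of $\xi$ of order exactly $D$. By the Morse lemma with a parameter, we may change coordinates so that $f-f^*=\xi^D+\|\eta\|^2$.

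Both subproblems are strongly convex and are solved exactly. So near the minimizer, the length of an outer step is comparable to $\|\nabla f\|$, and the decrease in $f$ is at least a constant times its square. Hence runs that start close enough stay in any prescribed neighborhood and converge to the minimizer, the only critical point nearby. Moreover, there are $B>0$ and $b\in(0,1)$ with
$$|\xi^+-\xi|\le B(|\xi|^{D-1}+\|\eta\|),\qquad f^+\le f-b\|\eta\|^2.$$

Choose $\kappa$ with $DB(1+\kappa)\le b\kappa^2/2$. Suppose that $\xi>0$ and $\|\eta\|\le\kappa\xi^{D-1}$. Then
$$\xi^+\ge\xi\big(1-B(1+\kappa)\xi^{D-2}\big).\tag{14}$$
By convexity of $\xi^D$,
$$\|\eta^+\|^2\le(1-b)\|\eta\|^2+D\xi^{D-1}(\xi-\xi^+)\le(1-b/2)\kappa^2\xi^{2D-2}.$$
In a small enough neighborhood, (14) now gives $\xi^+>0$ and $\|\eta^+\|\le\kappa(\xi^+)^{D-1}$.

A run started at $(\xi_0,0)$ with small $\xi_0>0$ therefore satisfies (14) at every step. It follows that $\xi_{t+1}^{2-D}\le\xi_t^{2-D}+O(1)$, which gives the claimed lower bound. ∎

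### C.2 Embedding in a Gradebook

Let $\mathcal G$ be the group of signed permutation matrices of order $m+1$. The questions, and also the *ordinary* learners, are indexed by $\mathcal G\times\{\pm1\}$. For all $\varepsilon,\beta\in\{\pm1\}$, question $(G,\alpha)$ is answered

- by learner $(\varepsilon G,\beta)$, with sign $\varepsilon$;
- by learner $(\varepsilon GA_e,\beta)$, with sign $\varepsilon\alpha\beta$, for $1\le e\le m$.

These learners are distinct, because $\pm\mathrm{Id}$ and the matrices $\pm A_e$ have distinct quadratic forms. Add $M$ *extra* learners who answer every question correctly.

Use an orthonormal basis of $\mathbb R^K$ whose first vector is $(1,\dots,1)/\sqrt K$. A row of $W$ with coordinates $(w,v')$ is positive if $w>\sqrt K\|v'\|$, and its linear penalty is $\lambda\sqrt Kw$. Let $(\bar w,\bar c)$ minimize
$$f_0(w,z)=Q\Big(M\ell(wz)+\lambda\sqrt Kw+\frac\mu2w^2\Big)+\frac{M\gamma}2z^2$$
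over $w\ge0$ and $z\in\mathbb R$.

We have $f_0(M^{1/3},M^{-1/6})=o(M)$. In contrast, $w\le w_1$ implies $f_0\ge M\min_z\big(Q\ell(w_1|z|)+\gamma z^2/2\big)$, and this minimum is positive. So $\bar w\to\infty$ as $M\to\infty$, uniformly on $\mathcal P$. Fix $M$ such that $\bar w>\sqrt K(\|v^*\|+1)$ throughout $\mathcal P$.

Map $(v,c)$ to the point in which question $(G,\alpha)$ has vector $(\bar w,Gv)$, ordinary learner $(G,\beta)$ has vector $(0,Gc)$, and every extra learner has vector $(\bar c,0)$. We check that this injective affine map carries alternating minimization of $f$ to SPARFA-M, as long as $\|v-v^*\|\le1$.

*Extra learners.* For the variable $(z,c')$, the objective is even in $c'$, since $-\mathcal G=\mathcal G$. Its unique minimizer is therefore $(\bar c,0)$.

*Ordinary learners.* Write the variable of learner $(G,\beta)$ as $(z,Gc)$. Its loss is
$$\sum_{\varepsilon,\alpha}\Big[\ell(\varepsilon\bar wz+v^Tc)+\sum_e\ell\big(\alpha\beta(\varepsilon\bar wz+v^TA_ec)\big)\Big].$$
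This is even in $z$, so the minimizer has $z=0$. What remains is the minimization of $f(v,\cdot)$.

*Questions.* Write the variable of question $(G,\alpha)$ as $(w,Gv)$. Up to a constant, its objective is $f_0(w,\bar c)/Q+f(v,c)$. The unconstrained minimizer has $w=\bar w$ and $v=\arg\min f(\cdot,c)$. This row is positive, so it also solves the constrained subproblem.

The image of the run in Lemma 9 is thus a run of SPARFA-M with the required lower bound. ∎
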